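# Distributionally Robust Project Crashing with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment-based models of project crashing represent independent activities by setting their correlations to zero. We ask how much this substitution can inflate the worst-case expected makespan, and how much independence must be imposed to undo it. Our answers depend on the width $w$ of the project network and not on its size. Suppose that the means and standard deviations are given, that no standard deviation exceeds its mean, and that durations are not restricted in sign. Relative to the worst case over independent durations, the largest possible inflation is of order $w^{1/2}$ for uncorrelated durations and of order $w^{1/4}$ for pairwise independent durations. For $k$-wise independent durations it is $O(\min\{k^2w^{1/(2k)},w^{1/k}\})$. When instead the durations are nonnegative with known marginal distributions, the largest inflation is $w^{1/k}$ up to a logarithmic factor for each fixed $k$, and it is bounded if and only if $k=\Omega(\log w)$. The upper bounds carry over to crashing decisions. There are also projects on which the zero correlation model spends the whole budget on standard deviations and loses a factor of order $w^{1/2}$.

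**Keywords:** distributionally robust optimization, project networks, makespan, $k$-wise independence, price of correlations, width

## 1 Introduction

A project is described by a directed acyclic network $\mathcal G(\mathcal V,\mathcal A)$ whose arcs are the activities. We allow parallel arcs and assume that every arc lies on a path from the start node to the end node. Let $\mathcal P$ be the set of these paths. For a vector $\boldsymbol t$ of durations, the makespan is

$$Z(\boldsymbol t)=\max_{P\in\mathcal P}\sum_{e\in P}t_e. \tag{1.1}$$

Write $e\prec f$ if $e$ comes before $f$ on some path. The *width* of the network is the largest number of activities that are pairwise incomparable in this order, and hence can be in progress together. If the width is at most $w$, then by Dilworth's theorem [7] the activities can be covered by $w$ paths. Therefore

$$\sum_{e\in\mathcal A}t_e\le wZ(\boldsymbol t),\qquad \forall\,\boldsymbol t\ge\boldsymbol 0. \tag{1.2}$$

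In the crashing model of Ahipasaoglu, Natarajan and Shi [2], a manager pays to reduce the means and standard deviations of the durations, with the aim of minimizing the worst-case expected makespan. Section 3.1 of that paper proposes the identity correlation matrix as an approximate model of independent activities. In the experiments there, the robust manager invests more in standard deviations than a manager who assumes normal durations.

Part of such a difference can come from not knowing the marginal distributions. Another part can come from dependence that zero correlation fails to exclude. This paper studies the second part. How much is lost when independence is replaced by zero correlation? If the manager can instead certify that every $k$ activities are independent, how large must $k$ be to recover the loss?

**Notations**

Vectors are written in bold, and a tilde marks a random duration. A random vector is *$k$-wise independent* if every set of at most $k$ of its entries is mutually independent. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The field with $q$ elements is $\mathbb F_q$.

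## 2 Literature Review

### 2.1 Distributionally Robust Project Crashing

Meilijson and Nádas [12] characterized the worst-case expected makespan for given marginals and arbitrary dependence. Meilijson [11] recently studied this setting for last passage percolation. For given means and covariances, [13] gave a completely positive formulation, and [2, 14] found tractable formulations under partial correlation information. These works characterize or compute a worst-case value. They do not give guarantees for it relative to independent durations on general networks.

### 2.2 Limited Independence

The ratio between the worst-case and the independent expectation of a set function was studied by Agrawal, Ding, Saberi and Ye [1]. It is bounded for monotone submodular functions, but the makespan is not submodular in general. Pairwise independent versions have been studied for probability bounds [17], submodular functions [16] and stochastic selection [6, 8]. The effect of $k$-wise independence on random graphs and on Boolean functions is examined in [3, 5]. A recent preprint [19] relates bounded independence to the size of linear programming formulations, a parameter that the width does not control.

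In this paper we bound the effect of $k$-wise independence on the expected makespan of every network, in terms of $k$ and the width alone. To our knowledge, no such bounds that improve on the case $k=1$ were available.

The proofs borrow three ideas. The first upper bound uses the level set argument from the proof of Cheeger's inequality for Markov chains [10]. The second uses the counting idea of Alweiss, Lovett, Wu and Zhang [4] and Park and Pham [15], in which a set is recovered from its union with an independent sample. The sets counted there could be as large as a whole path, and the main task here is to use only sets of at most $k$ activities. Two of the lower bounds use the finite field construction of $k$-wise independent variables, which goes back to Joffe [9].

## 3 The Price of Limited Independence

### 3.1 Model

Let $\boldsymbol\mu$ and $\boldsymbol\sigma$ be the means and standard deviations of the durations. As in [2], the support is unrestricted. Define

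$$\phi_k(\boldsymbol\mu,\boldsymbol\sigma),\qquad \phi_{\rm unc}(\boldsymbol\mu,\boldsymbol\sigma),\qquad \phi_{\rm ind}(\boldsymbol\mu,\boldsymbol\sigma)$$

as the suprema of $\mathbb E Z(\tilde{\boldsymbol t})$ over the distributions with these moments that are $k$-wise independent, uncorrelated and mutually independent, respectively. By Jensen's inequality and inclusion,

$$Z(\boldsymbol\mu)\le\phi_{\rm ind}\le\dots\le\phi_3\le\phi_2\le\phi_{\rm unc}\le\phi_1. \tag{3.1}$$

The marginal moment bound of [2] is $\phi_1$. The nonoverlapping bound of [2] with identity correlation blocks lies between $\phi_{\rm unc}$ and $\phi_1$.

Let $P_k(w)$ and $P_{\rm unc}(w)$ be the suprema of $\phi_k/\phi_{\rm ind}$ and $\phi_{\rm unc}/\phi_{\rm ind}$ over all networks of width at most $w$ and all moments with $\boldsymbol 0\le\boldsymbol\sigma\le\boldsymbol\mu$ and $\boldsymbol\mu\ne\boldsymbol 0$.

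### 3.2 Known Means and Standard Deviations

**Proposition 1.** *For all $w\ge2$:*

*(a) $c\,w^{1/2}\le P_{\rm unc}(w)\le P_1(w)\le3w^{1/2}$.*

*(b) $c\,w^{1/4}\le P_2(w)\le Cw^{1/4}$.*

*(c) For every $k\ge2$,*

$$P_k(w)\le C\min\{k^2w^{1/(2k)},\,w^{1/k}\}. \tag{3.2}$$

*(d) For every $k$ there are $c_k,\epsilon_k>0$, depending only on $k$, such that $P_k(w)\ge c_kw^{\epsilon_k}$.*

*Proof.* See Section 4.2 for the upper bounds and Examples 1, 2 and 4 for the lower bounds. □

On the worst networks, knowing that every correlation is zero thus helps by only a constant factor. Pairwise independence halves the exponent. No fixed order of independence gives a bounded ratio, but order $\log w$ does, however many activities the project has.

The lower bound in (a) uses negative durations. Example 3 shows that nonnegative uncorrelated durations can still cost a factor of order $w^{1/3}$, so the separation from pairwise independence remains.

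### 3.3 Known Marginal Distributions

Now let $\tilde{\boldsymbol t}$ be nonnegative with finite mean vector $\boldsymbol\mu\ne\boldsymbol 0$. Let $\tilde{\boldsymbol t}^{\perp}$ have independent entries with the same marginals. The ratio of expected total work to expected makespan under independence is

$$R=\frac{\sum_e\mu_e}{\mathbb E Z(\tilde{\boldsymbol t}^{\perp})}.$$

By (1.2), $1\le R\le w$. Let $Q_k(w)$ be the supremum of $\mathbb E Z(\tilde{\boldsymbol t})/\mathbb E Z(\tilde{\boldsymbol t}^{\perp})$ over networks of width at most $w$ and all such $k$-wise independent vectors.

**Proposition 2.** *If $\tilde{\boldsymbol t}$ is as above and is $k$-wise independent, then*

$$\mathbb E Z(\tilde{\boldsymbol t})\le C\min\{k^2R^{1/k},\,R^{2/k}\}\;\mathbb E Z(\tilde{\boldsymbol t}^{\perp}). \tag{3.3}$$

*Moreover, for all $k\ge1$ and $w\ge2$,*

$$c\max\Big\{\frac{w^{1/k}}{\log w},\,w^{1/(4k)}\Big\}\le Q_k(w)\le C\min\{k^2w^{1/k},\,w^{2/k}\}. \tag{3.4}$$

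*In particular, $Q_{k(w)}(w)$ stays bounded as $w\to\infty$ if and only if $k(w)=\Omega(\log w)$.*

*Proof.* See Section 4.2 and Example 5. □

### 3.4 Crashing Decisions

**Proposition 3.** *(a) Consider a network of width at most $w$ and a set $\boldsymbol\Omega$ of plans $(\boldsymbol\mu,\boldsymbol\sigma)$ with $\boldsymbol 0\le\boldsymbol\sigma\le\boldsymbol\mu$. Every minimizer of $\phi_k$ over $\boldsymbol\Omega$ minimizes $\phi_{\rm ind}$ within a factor $P_k(w)$, and every minimizer of $\phi_{\rm ind}$ minimizes $\phi_k$ within the same factor.*

*(b) For every $w\ge4$ there is such an instance, with linear crashing costs, in which the unique minimizer of $\phi_{\rm unc}$ spends the whole budget on standard deviations and is suboptimal for $\phi_{\rm ind}$ by a factor of at least $c\,w^{1/2}$. The same holds for $\phi_2$ with the factor $c\,w^{1/4}$.*

*Proof.* Part (a) holds because $\phi_{\rm ind}\le\phi_k\le P_k(w)\phi_{\rm ind}$ at every plan. Part (b) is proved in Example 6. □

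The argument for (a) also applies to plans that specify nonnegative marginal distributions, with $Q_k(w)$ in place of $P_k(w)$.

## 4 Upper Bounds

### 4.1 Comparison with Independent Delays

We first reduce to discrete durations. Given a nonnegative random vector, round each entry down to a power of two, and replace the result by zero if it lies outside $[2^{-N},2^N]$. This preserves $k$-wise independence and increases no entry. As $N\to\infty$, the rounded vectors increase to at least half the original vector. By monotone convergence, it suffices to bound the rounded vectors uniformly in $N$, at the cost of a factor of two.

So let $\tilde{\boldsymbol t}$ be $k$-wise independent, with $k\ge2$, and let its entries take finitely many values, each zero or a power of two. An *atom* is a pair $\alpha=(e,d)$ with $d>0$ and $p_\alpha=\mathbb P(\tilde t_e=d)>0$. Its *size* is $d_\alpha=d$. Atoms inherit the order $\prec$ from their activities, and a *chain* is a totally ordered set of atoms. We fix a linear order $<$ on the atoms that extends $\prec$.

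For a set $U$ of atoms, let $Z(U)$ be the largest total size of a chain in $U$. This is the makespan when each activity takes the size of its largest atom in $U$, or zero if it has none. Let $T$ be the set of atoms realized by $\tilde{\boldsymbol t}$. Then $Z(T)=Z(\tilde{\boldsymbol t})$, and

$$\mathbb P(A\subseteq T)\le\prod_{\alpha\in A}p_\alpha\qquad\text{whenever }|A|\le k. \tag{4.1}$$

Let $W_\lambda$ contain each atom $\alpha$ independently with probability $1-e^{-\lambda p_\alpha}$. Define

$$\Psi(\lambda)=\mathbb E Z(W_\lambda),\qquad M=\sum_\alpha d_\alpha p_\alpha .$$

The union of independent copies of $W_\lambda$ and $W_{\lambda'}$ is distributed as $W_{\lambda+\lambda'}$. Hence $\Psi$ is nondecreasing and subadditive, and

$$\Psi(s\lambda)\le2s\Psi(\lambda),\qquad\forall s\ge1. \tag{4.2}$$

The next two lemmas compare $T$ with independent delays that occur more frequently. The first has the better exponent, and the second has constants that do not deteriorate with $k$.

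**Lemma 1.** *For every integer $I\ge0$,*

$$\mathbb E Z(T)\le2^{-I}M+Ck\sum_{i=0}^{I-1}\Psi\big(2^{i/(k-1)}\big).$$

**Lemma 2.** *For every $\lambda\ge16$,*

$$\mathbb E Z(T)\le11\Psi(\lambda)+16k\lambda\,(32/\lambda)^{k/2}M.$$

*Proof.* See Appendix. □

### 4.2 Proofs of the Upper Bounds

*Known marginals.* Write $\phi=\mathbb E Z(\tilde{\boldsymbol t}^{\perp})$. For $k=1$, (3.3) follows from $Z(\tilde{\boldsymbol t})\le\sum_e\tilde t_e$. For $k\ge2$, pass to a rounded vector, for which $M\le R\phi$. The durations defined by $W_1$ are independent. Since $1-e^{-p}\le p$, they are stochastically smaller than those of $\tilde{\boldsymbol t}^{\perp}$. Hence (4.2) gives $\Psi(\lambda)\le2\lambda\phi$ for $\lambda\ge1$.

In Lemma 1 take $I=\lceil\frac{k-1}{k}\log_2R\rceil$. Then

$$2^{-I}M\le R^{1/k}\phi,\qquad\sum_{i<I}2^{i/(k-1)}\le2kR^{1/k},$$

which gives the first bound in (3.3). In Lemma 2 take $\lambda=128R^{2/k}$. Its right side is then at most $(22+16k2^{-k})\lambda\phi\le30\lambda\phi$, which gives the second. □

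*Known means and standard deviations.* Write $\phi=\phi_{\rm ind}(\boldsymbol\mu,\boldsymbol\sigma)$, and let $\tilde{\boldsymbol t}$ be feasible for $\phi_k$. For $h\ge1$, define the large delays

$$\tilde s_e=(\tilde t_e-\mu_e)\,\mathbf 1\{\tilde t_e-\mu_e>h\sigma_e\}.$$

They are nonnegative and $k$-wise independent, with $\mathbb E\tilde s_e^2\le\sigma_e^2$ and $\mathbb E\tilde s_e\le\sigma_e/h$. Since $\boldsymbol\sigma\le\boldsymbol\mu$, (1.2) and (3.1) give

$$\mathbb E Z(\tilde{\boldsymbol t})\le(1+h)\phi+\mathbb E Z(\tilde{\boldsymbol s}),\qquad\sum_e\mathbb E\tilde s_e\le w\phi/h. \tag{4.3}$$

Taking $h=\sqrt w$ proves $P_1(w)\le3\sqrt w$.

For $k\ge2$, apply Section 4.1 to a rounded version of $\tilde{\boldsymbol s}$, so that $M\le w\phi/h$. We claim that

$$\Psi(\lambda)\le\sqrt\lambda\,\phi. \tag{4.4}$$

Let $\tilde u_e$ be the duration of $e$ under $W_\lambda$, divided by $\sqrt\lambda$. These variables are independent. Each atom is present with probability at most $\lambda p_\alpha$, so $\mathbb E\tilde u_e^2\le\sigma_e^2$ and hence $\mathbb E\tilde u_e\le\mu_e$. The variable $\mu_e+\tilde u_e-\mathbb E\tilde u_e$ is therefore at least $\tilde u_e$, has mean $\mu_e$, and has variance at most $\sigma_e^2$. Add independent centered noise to make the variance exactly $\sigma_e^2$. By convexity this cannot decrease the expected makespan, which proves (4.4).

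Now take $h=w^{1/(2k)}$ and $I=\lceil\frac{k-1}{k}\log_2w\rceil$. Then

$$2^{-I}M\le w^{1/(2k)}\phi,\qquad\sum_{i<I}\Psi\big(2^{i/(k-1)}\big)\le4k\,w^{1/(2k)}\phi,$$

so Lemma 1 and (4.3) give the first bound in (3.2). For the second, take $h=w^{1/k}$ and $\lambda=128h^2$. Lemma 2 then gives

$$\mathbb E Z(T)\le11\sqrt\lambda\,\phi+8\lambda\phi/h\le Ch\phi.\qquad\square$$

## 5 Lower Bound Examples

For a network $H$, let $[N,L]H$ consist of $N$ parallel *lanes*, each a series of $L$ copies of $H$. Its width is $N$ times that of $H$. Let $H_0$ be a single arc.

In Examples 1–4, all means and standard deviations equal one, and we regard $\phi_{\rm ind}$ as a function of the network. If $H'=[N,L]H$ has $m'$ arcs, then

$$\phi_{\rm ind}(H')\le L\,\phi_{\rm ind}(H)+\sqrt{m'}. \tag{5.1}$$

Indeed, the lane makespans $X_i$ satisfy $\mathbb E\max_iX_i\le\max_i\mathbb EX_i+(\sum_i\operatorname{Var}X_i)^{1/2}$. By the Efron–Stein inequality [18], a function of independent variables that is 1-Lipschitz in each has variance at most the sum of their variances. This gives (5.1).

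In each of these four examples, all paths have the same number $\ell$ of arcs. We construct a vector $\tilde{\boldsymbol\xi}$ with zero means and unit variances such that $\mathbb E Z(\tilde{\boldsymbol\xi})\ge g\ell$, and we set $\tilde{\boldsymbol t}=\boldsymbol 1+\tilde{\boldsymbol\xi}$. For a given $w$, use the largest instance of width at most $w$. Small values of $w$ are covered by adjusting the constants, since all the ratios are at least one.

**Example 1 (Uncorrelated Durations)**

Let $H_j=[2,4]H_{j-1}$. This network has width $2^j$, path length $\ell=4^j$ and $8^j$ arcs. By (5.1),

$$\phi_{\rm ind}(H_j)\le4^j\sum_{i\ge0}2^{-i/2}\le4\ell.$$

Each copy of $H_1$ has an address in $\{0,1\}^{j-1}$ that records its lanes at the higher levels. The $4^{j-1}$ copies with a given address lie in series from the start to the end. Choose an address uniformly. On the arcs of its copies, let $\tilde\xi_e$ be $2^{(j-1)/2}$ times an independent random sign. Set $\tilde\xi_e=0$ elsewhere.

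These variables are centered, uncorrelated and of unit variance. The larger of two independent sums of four signs has expectation $35/32$, so we may take $g=2^{(j-1)/2}/4$. This proves the lower bound in Proposition 1(a).

**Example 2 (Pairwise Independent Durations)**

For an integer $q\ge2$, call $B=[q,q-1]H_0$ a *block*, and consider $[q,q]B$. The width is $q^2$ and $\ell=q(q-1)$. By (5.1), $\phi_{\rm ind}\le3q^2\le6\ell$.

Choose an outer lane uniformly and call its blocks *special*. Given this choice, mark arcs independently in different blocks as follows.

1. In a special block, mark all the arcs of one uniformly chosen lane.
2. In any other block, mark nothing with probability $1/q$. Otherwise mark one uniformly chosen arc in each lane, independently across lanes.

Each arc is marked with probability $1/q$ in either kind of block. Hence the marks of two arcs in different blocks are independent. Two arcs in the same lane of a block are both marked with probability $1/q^2$. For two arcs in different lanes of a block, the probability is $(1-1/q)^2(q-1)^{-2}=1/q^2$. The marks are therefore pairwise independent.

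Set $\tilde\xi_e=\sqrt{q-1}$ on marked arcs and $\tilde\xi_e=-1/\sqrt{q-1}$ on the others. Some path is always fully marked, so $g=\sqrt{q-1}$. This proves the lower bound in Proposition 1(b), with nonnegative durations.

**Example 3 (Nonnegative Uncorrelated Durations)**

Let $q\ge2$ be even, $N=q^2$ and $B=[q,q]H_0$. The network $[N,N]B$ has width $q^3$ and $\ell=q^3$, and $\phi_{\rm ind}\le3\ell$. Choose the special blocks as in Example 2, and again treat blocks independently given this choice.

1. In a special block, the arcs of one uniformly chosen lane have duration $q$, and the others have duration zero.
2. In any other block, $\tilde t_e=Y(1+\sqrt{1-1/q}\,\varepsilon_e)$. On each lane, the signs $\varepsilon_e$ are chosen uniformly subject to summing to zero, independently across lanes. The factor $Y$ is common to the block and independent of the signs. It equals $N/(N-1)$ with probability $1-1/N$ and is zero otherwise.

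The mean is one in either kind of block, so arcs in different blocks are uncorrelated. Within a block, the identity $(1-1/N)\mathbb EY^2=1$ gives

$$\mathbb E\tilde t_e\tilde t_f=\begin{cases}\frac1q+1+\big(1-\frac1q\big)=2,&e=f,\\[2pt] \frac1q+1-\frac{1-1/q}{q-1}=1,&e\ne f\text{ in the same lane},\\[2pt] 1,&e,f\text{ in different lanes}.\end{cases}$$

Thus the durations are nonnegative and uncorrelated, with unit variances. The makespan is at least $q\ell$, so its ratio to $\phi_{\rm ind}$ is at least $q/3$ at width $q^3$.

**Example 4 (Any Fixed Order of Independence)**

Let $q$ be prime, $G_0=H_0$ and $G_j=[q,q]G_{j-1}$. The network $G_D$ has width $q^D$ and $\ell=q^D$, and $\phi_{\rm ind}\le(D+1)\ell$.

For $1\le j\le D$, label the lanes of every copy $B$ of $G_j$ by $\mathbb F_q$, and give $B$ an independent uniform variable $\gamma_B\in\mathbb F_q$. Suppose that arc $e$ lies in lane $c_j(e)$ of the copy $B_j(e)$ of $G_j$. For coefficients $A_j(e)\in\mathbb F_q$, mark $e$ when

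$$F_e=\sum_{j=1}^DA_j(e)\big(c_j(e)-\gamma_{B_j(e)}\big)=0.$$

The path that takes lane $\gamma_B$ in every copy $B$ that it enters is fully marked.

We claim that for each $k$ there is a depth $D$, independent of $q$, at which the coefficients can be chosen so that any $k$ of the forms $F_e$ have independent linear parts. For $k=1$, take $D=1$ and $A_1=1$. Given a solution for $k$ with depth $D$, identify the $q^{2D}$ arcs of $G_D$ with the elements $s$ of $\mathbb F_{q^{2D}}$. Add $2D(k+1)$ levels. At these levels, give each arc as coefficients the coordinates over $\mathbb F_q$ of $(1,s,\dots,s^k)$, where $s$ is its position in its copy of $G_D$.

Each copy of $G_D$ has its own variables. A linear dependence that involves this copy must therefore involve at least $k+1$ of its arcs. So a dependence among at most $k+1$ arcs lies within one copy, where the new levels exclude it by the Vandermonde determinant. This proves the claim.

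The marks are now $k$-wise independent, each with probability $1/q$. Defining $\tilde{\boldsymbol\xi}$ as in Example 2 gives $g=\sqrt{q-1}$. With Bertrand's postulate, Proposition 1(d) follows for $\epsilon_k=1/(2D)$.

**Example 5 (Known Marginals)**

Let $q$ be prime, and let $v_1,\dots,v_L\in\mathbb F_q^r$ be such that any at most $k$ of them are linearly independent. Take $q^r$ disjoint paths with $L$ arcs each. Give each path an independent uniform vector $u\in\mathbb F_q^r$, and give its $i$th arc the duration $\mathbf 1\{u^Tv_i=0\}$. The durations are $k$-wise independent with mean $1/q$.

Some path has $u=0$ with probability at least $1/2$, so $\mathbb E Z(\tilde{\boldsymbol t})\ge L/2$. Under independence, each path length $X$ is binomial, and

$$\mathbb E Z(\tilde{\boldsymbol t}^{\perp})\le\ln\big(q^r\,\mathbb Ee^X\big)\le r\ln q+2L/q.$$

First take $L=q$, $r=k$ and $v_i=(1,i,\dots,i^{k-1})$, with $q$ between $w^{1/k}/2$ and $w^{1/k}$. The ratio is at least $c\,w^{1/k}/\log w$.

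Next take $q\ge3$, $L=kq$ and $r=3k$. The vectors can be chosen greedily, because at each step at most $\binom Lkq^k\le(eq^2)^k<q^{3k}$ choices are forbidden. The ratio is at least $cq/\ln q$. For $q$ between $w^{1/(3k)}/2$ and $w^{1/(3k)}$, this is at least $c\,w^{1/(4k)}$.

If no suitable prime exists, the corresponding bound follows from $Q_k\ge1$. This proves the lower bound in (3.4).

**Example 6 (Crashing)**

Take the network of Example 1 or 2, and add in series a deterministic activity of duration $g\ell/2$. A unit budget is divided according to $s\in[0,1]$. The share $1-s$ reduces all standard deviations in the original network from $1$ to $s$. The share $s$ reduces the added duration to $(1-s)g\ell/2$.

The durations $\boldsymbol 1+s\tilde{\boldsymbol\xi}$ show that the corresponding objective, $\phi_{\rm unc}$ or $\phi_2$, is at least

$$\ell+sg\ell+(1-s)g\ell/2,$$

with equality at $s=0$. Its unique minimizer is therefore $s=0$. This plan has $\phi_{\rm ind}=\ell+g\ell/2$, whereas $s=1$ has $\phi_{\rm ind}\le6\ell$. The ratio is at least $g/12$, which proves Proposition 3(b).

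For Example 1, the marginal moment model and the nonoverlapping model of [2] with identity blocks also choose $s=0$. Their objectives are at least $\phi_{\rm unc}$ and agree with it at $s=0$.

## 6 Conclusions

Zero correlation can be a poor substitute for independence in a robust crashing model. When no standard deviation exceeds its mean, its worst-case price on networks of width $w$ has the same order $w^{1/2}$ as having no dependence information. Pairwise independence lowers the price to order $w^{1/4}$, and independence of order $\log w$ lowers it to a constant. Example 6 also shows that a robust model's preference for reducing standard deviations can be caused entirely by dependence that the manager meant to exclude.

Several gaps remain. In the moment model we have not determined the exponent for $k\ge3$, or whether order $\log w$ is necessary for a bounded price. For nonnegative uncorrelated durations, our bounds place the exponent between $1/3$ and $1/2$. For known marginals and fixed $k\ge2$, a factor $\log w$ separates the two sides of (3.4). We have not optimized the constants, and we do not give an algorithm for computing $\phi_k$.

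## Appendix

### Proof of Lemma 1

The idea is to replace the critical path by a Markov chain with the same marginals. If the next atom of this Markov chain is hard to predict, it can often be chosen from an independent sample.

Let $S'$ be a random chain of atoms, and put $z_\beta=\mathbb P(\beta\in S')$. Atoms with $z_\beta=0$ are ignored. Add an initial symbol $o$ with $z_o=1$. Let $y_{\alpha\beta}$ be the probability that $\alpha$ immediately precedes $\beta$ in $\{o\}\cup S'$. Given $\Lambda\ge1$, call the step $(\alpha,\beta)$ *diffuse* if

$$y_{\alpha\beta}\le\Lambda z_\alpha z_\beta.$$

Every step from $o$ is diffuse.

**Lemma 3.** *Suppose that for every atom $\beta$, the steps into $\beta$ that are not diffuse have total probability at most $z_\beta/8$, and that $\lambda p_\beta\ge1040\Lambda z_\beta$. Then*

$$\Psi(\lambda)\ge\frac14\sum_\beta d_\beta z_\beta.$$

*Proof.* Consider the walk that starts at $o$, moves from $\alpha$ to $\beta$ with probability $\pi_{\alpha\beta}=y_{\alpha\beta}/z_\alpha$, and stops with the remaining probability. The atoms it visits form a chain. By induction along $<$, it visits $\beta$ with probability $z_\beta$ and takes the step $(\alpha,\beta)$ with probability $y_{\alpha\beta}$. Norms and inner products below are weighted by $z$, and $z(U)=\sum_{\alpha\in U}z_\alpha$.

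*Step 1: Rarely visited sets have few internal steps.* Suppose that the walk meets a set $U$ of atoms with probability at most $1/(256\Lambda)$. We show that

$$\sum_{\alpha,\beta\in U}y_{\alpha\beta}\le z(U)/4. \tag{A.1}$$

Define the length of a step within $U$ as $z(\{\gamma\in U:\alpha\le\gamma<\beta\})$. Call the step short if its length is at most $1/(16\Lambda)$, and long otherwise.

- The steps that are not diffuse contribute at most $z(U)/8$.
- The short diffuse steps into a given $\beta$ contribute at most $\Lambda z_\beta/(16\Lambda)$. Their total is at most $z(U)/16$.
- The steps of one walk span disjoint intervals, so at most $16\Lambda z(U)$ of them are long, and none is unless the walk meets $U$. Long steps therefore contribute at most $z(U)/16$.

Adding the three contributions gives (A.1).

*Step 2: The walk rarely has a large total chance of entering a given atom.* Fix an atom $\beta$ and put $b=\Lambda z_\beta$. Let $f_\beta(\alpha)=\pi_{\alpha\beta}$ if $(\alpha,\beta)$ is diffuse, and let $f_\beta(\alpha)=0$ otherwise. Let $F$ be the sum of $f_\beta$ over the visited states. Then

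$$0\le f_\beta\le b,\qquad\tfrac78z_\beta\le\mathbb EF\le z_\beta,\qquad\|f_\beta\|^2\le b\,\mathbb EF.$$

Let $u(\alpha)$ be the expected sum of $f_\beta$ for a walk started at $\alpha$, so that $u=f_\beta+\pi u$. Put $v=(u-256b)_+$. Since $\pi$ is substochastic,

$$v\le f_\beta+\pi v.$$

We have $v(o)=0$. By the Markov property at the first visit, the walk meets $\{v>0\}$ with probability at most $\mathbb EF/(256b)\le1/(256\Lambda)$. Apply (A.1) to the sets $\{v^2>s\}$ and integrate over $s>0$. This gives the first of the inequalities

$$\sum_{\alpha,\gamma}y_{\alpha\gamma}\min\{v(\alpha),v(\gamma)\}^2\le\tfrac14\|v\|^2,\qquad\sum_{\alpha,\gamma}y_{\alpha\gamma}\max\{v(\alpha),v(\gamma)\}^2\le2\|v\|^2.$$

The second holds because the row and column sums of $y$ are bounded by $z$. By Cauchy–Schwarz, $\langle v,\pi v\rangle\le\|v\|^2/\sqrt2$. Hence

$$\|v\|^2\le\|v\|\,\|f_\beta\|+\|v\|^2/\sqrt2,$$

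and so $\|v\|\le4\|f_\beta\|$. It follows that

$$\mathbb EF^2\le2\langle f_\beta,u\rangle\le512b\,\mathbb EF+2\|f_\beta\|\,\|v\|\le520b\,\mathbb EF.$$

Since $\lambda p_\beta\ge1040b$, we conclude that

$$\mathbb E\big[F\,\mathbf 1\{F\le\lambda p_\beta\}\big]\ge\tfrac12\mathbb EF\ge\tfrac7{16}z_\beta. \tag{A.2}$$

*Step 3: Coupling with $W_\lambda$.* At a given time, call a step to $\beta$ *permitted* if it is diffuse and the sum of $f_\beta$ over the states visited so far, including the current one, is at most $\lambda p_\beta$. The probability of entering $\beta$ by a permitted step is the expected sum of $f_\beta$ over the times at which such a step is permitted. By (A.2), this is at least $7z_\beta/16$.

Generate each move from a new Poisson process of rate one on $[0,\infty)$. Its points carry independent labels drawn from the current transition law, including a label for stopping. The walk follows the label of the first point. We *record* every point in $[0,1]$ whose label is the target of a permitted step.

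Given the past, the numbers recorded for different atoms are independent Poisson variables. Let $N_\beta$ be the number of records of $\beta$ so far, and let $r_\beta$ be the sum of the corresponding conditional means. By construction, $r_\beta\le\lambda p_\beta$. For any numbers $\zeta_\beta\in(0,1]$, the product

$$\prod_\beta\zeta_\beta^{N_\beta}e^{(1-\zeta_\beta)r_\beta}$$

is a martingale, and the number of moves is bounded. When the walk stops, add to each $N_\beta$ a conditionally independent Poisson variable with mean $\lambda p_\beta-r_\beta$. The resulting counts have joint generating function $\prod_\beta e^{-(1-\zeta_\beta)\lambda p_\beta}$. Hence the atoms with a positive count are distributed as $W_\lambda$.

The time of the first point is independent of its label. So an atom entered by a permitted step is recorded with probability $1-e^{-1}$. The visited atoms with a positive count form a chain in $W_\lambda$, and $\frac7{16}(1-e^{-1})>\frac14$. The lemma follows. □

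We now prove Lemma 1. Let $S\subseteq T$ be a chain of largest total size, chosen by a fixed rule, and put $x_\alpha=\mathbb P(\alpha\in S)\le p_\alpha$. Then $\mathbb E Z(T)=\sum_\alpha d_\alpha x_\alpha$. For $i\ge0$, define the class

$$\mathcal C_i=\{\alpha:2^{-i-1}p_\alpha<x_\alpha\le2^{-i}p_\alpha\}.$$

The classes with $i\ge I$ contribute at most $2^{-I}M$ in total.

Fix $i<I$, and put

$$\vartheta=\frac1{16k},\qquad K=32\cdot2^{i/(k-1)},\qquad\Lambda=\frac{2^{i+1}K}{\vartheta}.$$

Form $S'$ by retaining each atom of $S\cap\mathcal C_i$ independently with probability $\vartheta$. Thus $z_\alpha=\vartheta x_\alpha$ on $\mathcal C_i$.

For $\beta\in\mathcal C_i$, let $B$ be the set of atoms $\alpha$ for which $(\alpha,\beta)$ is not diffuse. Summing the inequalities $y_{\alpha\beta}>\Lambda z_\alpha z_\beta$ gives $z(B)\le1/\Lambda$, and hence $\sum_{\alpha\in B}p_\alpha\le1/K$. By (4.1) and a union bound,

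$$\mathbb P\big(\beta\in S,\ |S\cap B|\ge k-1\big)\le p_\beta K^{-(k-1)}\le2^{-i}p_\beta/32\le x_\beta/16.$$

If $|S\cap B|<k-1$, then some atom of $B$ is retained with probability at most $k\vartheta=1/16$, independently of whether $\beta$ is retained. The steps into $\beta$ that are not diffuse therefore have total probability at most

$$\vartheta\,(x_\beta/16+x_\beta/16)=z_\beta/8.$$

Also $\Lambda z_\beta\le2Kp_\beta$. Lemma 3 and (4.2) now give

$$\sum_{\beta\in\mathcal C_i}d_\beta x_\beta\le64k\,\Psi(2080K)\le Ck\,\Psi\big(2^{i/(k-1)}\big).$$

Summing over $i<I$ completes the proof. □

### Proof of Lemma 2

Let $W=W_\lambda$ be independent of $T$. For every set $A$ of at most $k$ atoms and every family $\mathcal E$ of sets of atoms,

$$\mathbb P\big(A\subseteq T,\ A\cap W=\emptyset,\ W\cup A\in\mathcal E\big)\le\lambda^{-|A|}\,\mathbb P\big(A\subseteq W,\ W\in\mathcal E\big). \tag{A.3}$$

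This follows from (4.1) and the inequality $\lambda pe^{-\lambda p}\le1-e^{-\lambda p}$.

We remove the atoms of $T$ one size at a time, from the smallest to the largest. At each stage we compensate by slightly increasing the weights of the atoms that remain.

Let $a_0$ and $a_1$ be the smallest and largest sizes. For a power of two $a$ with $a_0\le a\le2a_1$, call an atom *large* if $d_\alpha\ge a$. Give every atom the weight

$$g_a(\alpha)=d_\alpha+\min\{2d_\alpha,a\}.$$

Let $V_a$ be the maximum weight of a chain in $W\cup\{\alpha\in T:d_\alpha\ge a\}$. Then $V_{a_0}\ge Z(T)$ and $V_{2a_1}=3Z(W)$.

Break ties between chains by additive secondary weights $1,2,4,\dots$ on the atoms. Optimal chains are then unique. Moreover, every consecutive stretch of an optimal chain is optimal among the chains with the same first and last atoms.

Fix $a\le a_1$, and let $\Gamma$ be the optimal chain for $V_a$. Let $n_T$ be the number of its atoms outside $W$, all of which are large. Let $n_W$ be the number of its large atoms in $W$. Deleting an atom of $\Gamma\setminus W$ of size exactly $a$ loses weight $2a$. Passing from $g_a$ to $g_{2a}$ adds $a$ to the weight of each large atom and decreases no weight. Therefore

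$$V_a-V_{2a}\le a\,(2n_T-n_W). \tag{A.4}$$

The right side is nonpositive if $n_T=0$. We bound it in the two remaining cases.

*Case 1: $n_T=r$ with $1\le r<k$.* The quantity $2n_T-n_W$ is at most $2r$, and it is positive only if $\Gamma$ has fewer than $3r$ large atoms. With $A=\Gamma\setminus W$, the chain $\Gamma$ is also the optimal chain in $W\cup A$.

Apply (A.3) and sum over the sets $A$ of $r$ large atoms. On the right side, $A$ must be a subset of the large atoms of the optimal chain in $W$, and there are fewer than $3r$ of these. Hence the event in question has probability at most

$$(8/\lambda)^r\,\mathbb P(W\text{ contains a large atom}).$$

Since $\lambda\ge16$, we have $\sum_{r\ge1}2r(8/\lambda)^r\le4$. Summed over $a$, this case contributes to the expectation of (A.4) at most

$$4\sum_aa\,\mathbb P(W\text{ contains an atom of size at least }a)\le8\Psi(\lambda). \tag{A.5}$$

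*Case 2: $n_T\ge k$.* Split $\Gamma\setminus W$ into $\lfloor n_T/k\rfloor$ consecutive groups of $k$ atoms, ignoring the remainder. The *stretch* of a group is the part of $\Gamma$ from its first atom to its last. Call the group *crowded* if its stretch contains at most $4k$ large atoms of $W$. The stretches are disjoint, and $2n_T\le4k\lfloor n_T/k\rfloor$. Hence

$$2n_T-n_W\le4k\cdot(\text{number of crowded groups}). \tag{A.6}$$

Put $M_a=\sum_{d_\alpha\ge a}p_\alpha$ and fix $\Delta>0$. Call a pair $\alpha\prec\beta$ of large atoms *close* if the sum of $p_\gamma$ over the large atoms $\gamma$ with $\alpha<\gamma\le\beta$ is at most $\Delta$. Different groups span disjoint intervals. So at most $M_a/\Delta$ groups have first and last atoms that are not close.

Now let $A$ be a crowded group whose first and last atoms $\alpha,\beta$ are close. Its stretch is the optimal chain from $\alpha$ to $\beta$ in $W\cup A$. This chain contains $A$ and has at most $5k$ large atoms.

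Apply (A.3) and sum over $A$. On the right side, each close pair in $W$ determines one optimal chain in $W$, and so accounts for at most $2^{5k}$ sets $A$. The expected number of close pairs in $W$ is at most $\lambda^2M_a\Delta$. Thus the expected number of crowded groups is at most

$$M_a\big(\Delta^{-1}+32^k\lambda^{2-k}\Delta\big).$$

The best choice of $\Delta$ makes this equal to $2\lambda(32/\lambda)^{k/2}M_a$. Since $\sum_aaM_a\le2M$, (A.6) shows that Case 2 contributes at most $16k\lambda(32/\lambda)^{k/2}M$ in total.

Finally, sum (A.4) over $a$ and take expectations. Together with (A.5) and $\mathbb EV_{2a_1}=3\Psi(\lambda)$, this gives

$$\mathbb E Z(T)\le3\Psi(\lambda)+8\Psi(\lambda)+16k\lambda(32/\lambda)^{k/2}M.\qquad\square$$
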